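# THE DEPTH OF NONDIFFERENTIABILITY IN PARAMETRIC LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a parametric linear program with $p$ inequalities in $s\ge 2$ variables, differentiable data and nonempty compact feasible sets. Its solution map is known to have local differentiable selections off a closed nowhere dense set. We restrict the problem to that set and repeat. We prove that the parameter space is exhausted after at most $(s+1)(p-s)$ steps, and that a problem with quadratic data needs all of them. For $s\ge16$ and $p\ge 2s$ we also construct a problem satisfying the Slater condition whose marginal function is Lipschitz and still needs at least $p\sqrt s/7$ steps.

## 1. INTRODUCTION

Luc and Dien [9] proved that a linear program with differentiable data and compact feasible sets has local differentiable selections of optimal solutions on an open dense set of parameters. The result was extended to representations of polyhedra [8], to multiobjective programs [11] and to piecewise linear programs [4]. For recent work on one-parameter perturbations see [7]. The generic theorems give no information on the exceptional set, although this is where subdifferential calculus is needed.

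One can try to improve them by seeking a differentiable function that selects optimal solutions along the exceptional set. This leaves a smaller exceptional set, and so on. We call the number of steps needed to reach the empty set the *depth*. It is the analogue for differentiability of Hertling's level of discontinuity [5], [10]. Related counts of continuous pieces were made for problems of linear algebra by Ziegler [12]. We know of no earlier determination of the depth for linear programs.

Our first result is that, for $p$ inequalities in $s\ge2$ variables and nonempty compact feasible sets, the largest possible depth of the solution map is exactly $(s+1)(p-s)$. The upper bound is proved in Section 2 and the example is given in Section 3. Discontinuity alone does not account for this number, since Lipschitz selections can always be had in $p-s-1$ fewer steps.

Our second result concerns the marginal function under the Slater condition, where there are no discontinuities at all. If the solution is unique, counting active constraints bounds the depth by $p-s+1$. Without uniqueness no bound linear in $p$ and $s$ holds: for $s\ge16$ and $p\ge2s$ the depth can be at least $p\sqrt s/7$ (Section 4). We do not know whether this order is optimal.

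## 2. EXCEPTIONAL SETS OF THE SOLUTION MAP

Let $c,a_1,\dots,a_p$ be functions from $R^r$ to $R^s$, and let $\alpha_1,\dots,\alpha_p$ be scalar functions on $R^r$. We call them the data, and put

$$M(\omega):=\{x\in R^s\mid \langle a_i(\omega),x\rangle+\alpha_i(\omega)\le0,\ i=1,\dots,p\},$$

$$m(\omega):=\min_{x\in M(\omega)}\langle c(\omega),x\rangle,\qquad S(\omega):=\{x\in M(\omega)\mid\langle c(\omega),x\rangle=m(\omega)\}.$$

We always assume that $M(\omega)$ is nonempty and compact, so that $p\ge s+1$. An equality constraint may be counted as two inequalities, but sharpness is claimed only for systems of inequalities.

A set-valued map $\Gamma$ on $R^r$ is *regular on $X$ at $\omega\in X$* if there is a differentiable function $g$ on an open neighborhood $W$ of $\omega$ with $g(\omega')\in\Gamma(\omega')$ for all $\omega'\in W\cap X$. Define

$$E_0(\Gamma):=R^r,\qquad E_{k+1}(\Gamma):=\{\omega\in E_k(\Gamma)\mid \Gamma\text{ is not regular on }E_k(\Gamma)\text{ at }\omega\}.$$

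These sets are closed. The *depth* of $\Gamma$ is the least $k$ with $E_k(\Gamma)=\emptyset$. A function is treated as a map with one-point values, so $E_1(m)$ is the closure of the nondifferentiability set of $m$.

The theorem of [9] says that $E_1(S)$ is nowhere dense. The following statement contains it, because an open set contained in $E_1(S)$ is contained in every $E_k(S)$.

**Proposition 2.1.** *If the data are differentiable, then*
$$\operatorname{depth}m\le\operatorname{depth}S\le(s+1)(p-s).$$

The proof rests on three lemmas.

**Lemma 2.1.** (a) *Let $R^r=X_0\supseteq\dots\supseteq X_N=\emptyset$ be closed sets such that $\Gamma$ is regular on $X_k$ at each point of $X_k\setminus X_{k+1}$. Then $E_k(\Gamma)\subseteq X_k$ for all $k\le N$. Thus the depth is the least length $N$ of such a chain.*

(b) *Let $\theta:R^{r'}\to R^r$ be differentiable, and let $\Gamma'=\Gamma\circ\theta$ on an open set $W$. Then $\theta(W\cap E_k(\Gamma'))\subseteq E_k(\Gamma)$ for all $k$.*

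*Proof.* Both parts follow by induction on $k$. In (a), a selection on $X_k$ is also one on $E_k(\Gamma)\subseteq X_k$. In (b), if $g$ is a selection of $\Gamma$ on $E_k(\Gamma)$ near $\theta(\omega)$, then $g\circ\theta$ is a selection of $\Gamma'$ on $E_k(\Gamma')$ near $\omega$. □

The next lemma is a standard dimension argument. It uses the fact that a nonempty semialgebraic set $Y$ satisfies $\dim(\overline Y\setminus Y)<\dim Y$ [1, Section 2.8].

**Lemma 2.2.** *Let $U\subseteq R^D$ be semialgebraic, and let $\sigma$ be a map from $U$ to a finite set, with semialgebraic fibers. Suppose that $\sigma$ is invariant under a group of homeomorphisms of $U$, each orbit of which contains a semialgebraic set of dimension $\ge e$. Then there are relatively closed sets $U=U_0\supseteq\dots\supseteq U_{D-e+1}=\emptyset$ such that $\sigma|_{U_k}$ is locally constant at each point of $U_k\setminus U_{k+1}$.*

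*Proof.* Let $U_{k+1}$ be the set of points of $U_k$ at which $\sigma|_{U_k}$ is not locally constant. It is relatively closed and invariant. It equals $U_k\cap\bigcup_Y(\overline Y\setminus Y)$, where $Y$ runs over the fibers of $\sigma|_{U_k}$. Hence $U_k$ is semialgebraic and is either empty or of dimension at most $D-k$. A nonempty invariant semialgebraic set has dimension at least $e$. □

We now regard the data as a point $d$ of $R^D$, where $D=s+p(s+1)$. Let $\mathcal D$ be the semialgebraic set of those $d$ whose feasible set is nonempty and compact. Write $y_i:=-\langle a_i,x\rangle-\alpha_i$ for the slacks.

A *basis* is a set $B$ of $s$ indices whose vectors $a_j$ are linearly independent. The point $x_B$ defined by $y_j=0$, $j\in B$, is a smooth rational function of $d$ on the open set where $B$ is a basis. We call $B$ *optimal* if $x_B\in S(d)$. Every $d\in\mathcal D$ has an optimal basis. The tableau of $B$ is given by

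$$y_i=\beta_i+\sum_{j\in B}\mu_{ij}y_j\quad(i\notin B),\qquad \langle c,x\rangle=\langle c,x_B\rangle+\sum_{j\in B}\gamma_jy_j .$$

Each column of $(\mu_{ij})$ has a negative entry, since otherwise the feasible set would contain a ray.

Consider the group generated by the invertible affine changes of the variable $x$ and by the multiplications of $c$ and of the $y_i$ by positive numbers $\rho_0$ and $\rho_i$. It preserves the bases and the optimal bases. Affine changes fix the tableau and move $(a_j,\alpha_j)_{j\in B}$ through an open subset of $R^{s(s+1)}$. The multiplications act by

$$\beta_i\mapsto\rho_i\beta_i,\qquad \mu_{ij}\mapsto\rho_i\mu_{ij}/\rho_j,\qquad\gamma_j\mapsto\rho_0\gamma_j/\rho_j .$$

So if $e$ nonzero entries of a tableau can be rescaled independently, the orbit has dimension at least $s(s+1)+e$.

**Lemma 2.3.** *Let $\mathcal T$ be the set of $d\in\mathcal D$ all of whose bases are optimal. Then $\mathcal T$ is closed in $\mathcal D$, and each orbit in $\mathcal D\setminus\mathcal T$ has dimension at least $s^2+2s+2$.*

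*Proof.* Let $d\in\mathcal D$ be a limit of points of $\mathcal T$. Each basis of $d$ is a basis of all nearby points. Hence all the points $x_B(d)$ are feasible and have the same objective value. One of them is optimal, so $d\in\mathcal T$.

Now let $B$ be a nonoptimal basis of $d\in\mathcal D$. We exhibit $s+2$ entries of its tableau that can be rescaled independently.

Suppose $c\ne0$. Some $\beta_{i_0}$ is nonzero, for otherwise the feasible set would be a compact cone with apex $x_B$, hence equal to $\{x_B\}$. Take $\beta_{i_0}$, one nonzero $\mu_{ij}$ in each column, and one nonzero $\gamma_j$. They are adjusted by choosing first $\rho_{i_0}$, then the $\rho_j$ with $j\in B$, and then $\rho_0$.

Suppose $c=0$. Then $x_B$ is infeasible, so some $\beta_{i_0}<0$. Since the problem is feasible, $\mu_{i_0j_0}>0$ for some $j_0$. The same column has an entry $\mu_{i_1j_0}<0$. Take these three entries and one nonzero entry in each of the other $s-1$ columns. They are adjusted by choosing $\rho_{i_0},\rho_{j_0},\rho_{i_1}$ in this order, and then the remaining $\rho_j$, $j\in B$. □

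*Proof of Proposition 2.1.* Put $N:=(s+1)(p-s)$. Apply Lemma 2.2 to $U=\mathcal D\setminus\mathcal T$, with $\sigma(d)$ the set of optimal bases. The resulting chain has length
$$D-(s^2+2s+2)+1=N-1 .$$
Put $X_k:=U_k\cup\mathcal T$ for $k\le N-1$, and $X_N:=\emptyset$. These sets are closed in $\mathcal D$.

Let $d\in X_k\setminus X_{k+1}$, and let $B$ be an optimal basis of $d$. Then $B$ remains optimal on $X_k$ near $d$. For $k<N-1$ this holds because $\sigma$ is locally constant, and for $k=N-1$ because $X_k=\mathcal T$. Thus $x_B$ is a local selection on $X_k$.

Taking preimages under $\omega\mapsto d(\omega)$ and using Lemma 2.1(a), we get $\operatorname{depth}S\le N$. Finally, a selection $g$ of $S$ on any set gives $m=\langle c,g\rangle$ there, so $\operatorname{depth}m\le\operatorname{depth}S$. □

The selections just obtained are as smooth as the data, while the lower bounds below use only differentiability. Our bounds therefore remain valid if "differentiable" is replaced throughout by $C^k$, $1\le k\le\infty$. For comparison, we record that Lipschitz selections need a shorter chain when $p>s+1$.

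**Proposition 2.2.** *If the data are locally Lipschitz, there are closed sets $R^r=X_0\supseteq\dots\supseteq X_{s(p-s)+1}=\emptyset$ such that $S$ has a locally Lipschitz selection on each $X_k\setminus X_{k+1}$.*

*Proof.* Let $A$ be the matrix with rows $a_i$. Apply Lemma 2.2 to the pairs $(c,A)$ for which $Ax\le0$ implies $x=0$. Let $\sigma$ record the bases and the signs of their entries $\mu_{ij},\gamma_j$. Linear changes of variable and the multiplications give orbits of dimension at least $s^2+s$. The chain therefore has length $(s+ps)-(s^2+s)+1=s(p-s)+1$.

We select by the lexicographic rule [3]. Call $B$ *admissible* if, for small $\varepsilon>0$, all coefficients of $\langle c,x\rangle+\sum_i\varepsilon^iy_i$ in the coordinates $(y_j)_{j\in B}$ are positive. These coefficients are nonzero polynomials in $\varepsilon$, and their signs for small $\varepsilon$ are determined by $\sigma$. For $d\in\mathcal D$, linear programming duality gives an admissible $B$ with $x_B$ feasible. Every such $x_B$ is the unique minimizer of the perturbed objective for small $\varepsilon$. It is therefore a single point $x^*(d)\in S(d)$.

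Let $d,d'\in\mathcal D$ lie near a given point and have the same value of $\sigma$ as that point. There the inverses of all basis matrices are bounded in norm by some $\kappa$. For fixed $(c',A')$, the function $x^*$ of $\alpha$ is piecewise linear on a convex set, with Lipschitz constant $\kappa$.

Put $x:=x^*(d)$ and $\alpha'':=\alpha+(A-A')x$. The point $x$ has the same slacks for $(A',\alpha'')$ as for $(A,\alpha)$, so $x=x^*(c',A',\alpha'')$. Consequently
$$\|x^*(d')-x^*(d)\|\le\kappa\big(\|\alpha'-\alpha\|+\kappa\|\alpha\|\,\|A'-A\|\big).$$
It remains to take preimages in $R^r$. □

## 3. A SOLUTION MAP OF MAXIMAL DEPTH

Let $s\ge2$ and $n:=p-s-1\ge0$. Fix a simplex $\Delta\subseteq R^s$ with $0$ in its interior. The parameter is
$$\omega=(c,a_1,u_1,\dots,a_n,u_n)\in R^r,\qquad r=s+n(s+1)=(s+1)(p-s)-1 .$$
We minimize $\langle c,x\rangle$ over

$$M(\omega)=\{x\in\Delta\mid\langle a_i,x\rangle\le u_i^2,\ i=1,\dots,n\}.\tag{1}$$

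This problem has $p$ inequalities and quadratic data. Its feasible sets are compact and contain $0$. In this section $E_k$ means $E_k(S)$.

**Proposition 3.1.** *For problem (1) one has $0\in E_r$. Consequently its solution map has depth exactly $(s+1)(p-s)$.*

We shall switch on the $n$ constraints one at a time and show that each contributes $s+1$ steps. The first lemma describes two obstructions to a selection, a jump and a corner.

**Lemma 3.1.** *Suppose that every $x\in S(\omega)$ satisfies one of the following conditions.*

(i) *There are a closed set $Q\not\ni x$ and points $\omega_\nu\in E_k$ tending to $\omega$ with $S(\omega_\nu)\subseteq Q$.*

(ii) *The point $x$ is a vertex of a polytope $P$, and there are an affine function $h$ with $h(x)=0$ and a differentiable curve $\zeta:(-\delta,\delta)\to E_k$ with $\zeta(0)=\omega$ such that $S(\zeta(\tau))\subseteq\{z\in P\mid h(z)\ge\tau\}$ for all $\tau$.*

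*Then $\omega\in E_{k+1}$.*

*Proof.* Either condition gives $\omega\in E_k$. Suppose $g$ is a differentiable selection on $E_k$ near $\omega$, and take $x=g(\omega)$. Condition (i) contradicts the continuity of $g$.

Under (ii), the curve $z(\tau):=g(\zeta(\tau))$ lies in $P$. Every slack of $P$ that vanishes at $x$ has a minimum along this curve at $\tau=0$. The gradients of these slacks span $R^s$, so $z'(0)=0$. This contradicts $h(z(\tau))\ge\tau$ for $\tau>0$. □

For $0\le j\le n$, let $L_j$ be the set of parameters with $u_i\ne0$ for $i\le j$ and $(a_i,u_i)=0$ for $i>j$. Let $G_j$ consist of those $\omega\in L_j$ for which $M(\omega)$ has at least two vertices with $\langle c,x\rangle<0$.

A point of $L_j$ is *generic* if the following two conditions hold. At each vertex of $M(\omega)$, exactly $s$ of the constraints of $\Delta$ and the first $j$ added constraints are active. The objective takes distinct values at the vertices.

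**Lemma 3.2.** *The set $G_j$ is open in $L_j$, and generic points are dense in $L_j$.*

*Proof.* On $L_j$ the origin satisfies all the nontrivial constraints strictly, so $M$ is continuous there in the Hausdorff distance. A vertex of $M(\omega)$ is the unique minimizer of some linear function. It is therefore approached by vertices of the nearby polytopes (compare [9, Lemma 3.2]). This proves that $G_j$ is open.

Suppose that $s+1$ nontrivial constraints are active at one point. At most $s$ of them come from $\Delta$, and the normals of those are independent. A linear dependence among the $s+1$ normals thus involves an added constraint. It yields a nontrivial affine equation in $u_1^2,\dots,u_j^2$. A small change of the $u_i$ avoids these finitely many equations. A small change of $c$ then separates the vertices. □

**Lemma 3.3.** *If $j<n$ and $G_{j+1}\subseteq E_K$, then $G_j\subseteq E_{K+s+1}$.*

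*Proof.* Since $E_{K+s+1}$ is closed, it suffices to treat a generic $\omega\in G_j$. Put $P:=M(\omega)$. Let $v_0$ be its optimal vertex and $v$ its second best vertex, and set
$$h(x):=\langle c,x-v\rangle .$$
Then $h(0)>0$ by the definition of $G_j$.

Of the $s$ edges at $v$, the one leading to $v_0$ descends and the other $s-1\ge1$ ascend. So the slacks of the constraints active at $v$ can be numbered and scaled in such a way that
$$h=-y_1+y_2+\dots+y_s .$$

Fix $\eta>0$. For a small affine function $\varphi$ and a small number $\tau$, let $\omega(\varphi,\tau)$ be obtained from $\omega$ by setting
$$a_{j+1}=\eta^2(\nabla\varphi-c),\qquad u_{j+1}=\eta\sqrt{h(0)-\varphi(0)-\tau}.$$
This point depends smoothly on $(\varphi,\tau)$. Its feasible set is $\{x\in P\mid h(x)\ge\tau+\varphi(x)\}$. Hence, if $\varphi\ge0$ on $P$ and the face $F:=P\cap\{\varphi=0\}$ meets $\{h=\tau\}$, then

$$S(\omega(\varphi,\tau))=F\cap\{h=\tau\}.\tag{2}$$

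The feasible set at $\omega(0,0)$ has the face $P\cap\{h=0\}$. This face has dimension $s-1\ge1$, and the objective equals $\langle c,v\rangle<0$ on it. Thus $\omega(0,0)\in G_{j+1}$.

Choose an open neighborhood $\mathcal N$ of $(0,0)$ such that, for $(\varphi,\tau)\in\mathcal N$, the point $\omega(\varphi,\tau)$ lies in $G_{j+1}\subseteq E_K$ and no vertex of $P$ other than $v$ lies in $\{h=\tau\}$.

*Step 1. Let $(\varphi,\tau)\in\mathcal N$ with $\tau\neq0$ and $\varphi\ge0$ on $P$. If $F=P\cap\{\varphi=0\}$ has dimension $k+1$ and meets $\{h=\tau\}$, then $\omega(\varphi,\tau)\in E_{K+k}$.*

For $k=0$ this is already known. Let $k\ge1$. The hyperplane $\{h=\tau\}$ contains no vertex of $P$. So the solution set (2) is a polytope of dimension $k$, whose facets have the form $F'\cap\{h=\tau\}$ with $F'$ a facet of $F$.

Given a solution $x$, choose such a facet that does not contain $x$. Choose an affine function $\psi\ge0$ on $P$ whose zero set in $P$ is $F'$. By induction, $\omega(\varphi+\varepsilon\psi,\tau)\in E_{K+k-1}$ for small $\varepsilon>0$. By (2), the solution set at these points is $F'\cap\{h=\tau\}$. Thus Lemma 3.1 applies, by condition (i).

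*Step 2. Let $I\subseteq\{2,\dots,s\}$ and $k:=s-1-|I|$. If $\varphi=\sum_{i\in I}t_iy_i$ with all $t_i>0$ and $(\varphi,0)\in\mathcal N$, then $\omega(\varphi,0)\in E_{K+k+1}$.*

The face $F=P\cap\{\varphi=0\}$ has dimension $k+1$ and contains the descending edge at $v$. We claim that the curve $\zeta(\tau):=\omega(\varphi,\tau)$ lies in $E_{K+k}$ for small $|\tau|$. For $k=0$ this follows from the choice of $\mathcal N$. For $k\ge1$ the face $F$ also contains an ascending edge at $v$. Step 1 then applies for small $\tau$ of either sign, and $\tau=0$ follows by closedness.

All feasible points at $\zeta(\tau)$ lie in $P\cap\{h\ge\tau\}$. Hence the solution $x=v$ satisfies condition (ii) of Lemma 3.1, with the set $E_{K+k}$.

Any other solution $x$ has $h(x)=0$, and therefore $y_i(x)>0$ for some $i\in\{2,\dots,s\}\setminus I$. In particular $k\ge1$. By induction on $k$, we have $\omega(\varphi+\varepsilon y_i,0)\in E_{K+k}$ for small $\varepsilon>0$. By (2), the solution sets at these points lie in $\{y_i=0\}$. So $x$ satisfies condition (i), and Step 2 follows.

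*Step 3.* Taking $I=\emptyset$ gives $\omega(0,0)\in E_{K+s}$ for every $\eta>0$. As $\eta\to0$, these points tend to $\omega$. Their solution set is always $P\cap\{h=0\}$, whereas $S(\omega)=\{v_0\}$ and $h(v_0)<0$. Condition (i) gives $\omega\in E_{K+s+1}$. □

*Proof of Proposition 3.1.* Starting from $G_n\subseteq E_0$, Lemma 3.3 gives $G_0\subseteq E_K$ with $K=n(s+1)$.

Let $\varphi\ge0$ be an affine function on $\Delta$ whose zero set is a face $F$ of dimension $k$. Put $\omega_\varphi:=(\nabla\varphi,0,\dots,0)$, so that $S(\omega_\varphi)=F$. We show by induction that $\omega_\varphi\in E_{K+k}$ for $1\le k\le s$.

Given $x\in F$, take a facet $F'$ of $F$ that does not contain $x$, and an affine function $\psi\ge0$ on $\Delta$ with zero set $F'$. Then $S(\omega_{\varphi+\varepsilon\psi})=F'$ for $\varepsilon>0$. By Lemma 3.1, it suffices to show that $\omega_{\varphi+\varepsilon\psi}\in E_{K+k-1}$ for small $\varepsilon>0$.

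For $k>1$ this is the induction hypothesis. For $k=1$ we have $F\ne\Delta$, because $s\ge2$. The objective therefore equals $-\varphi(0)<0$ at both vertices of $F$. So $\omega_\varphi$ lies in $G_0$, and by Lemma 3.2 so does $\omega_{\varphi+\varepsilon\psi}$.

The case $\varphi=0$ gives $0\in E_{K+s}=E_r$. The depth is thus at least $r+1=(s+1)(p-s)$, and Proposition 2.1 gives equality. □

No example with polynomial data can use fewer parameters. Indeed, apply Lemma 2.2 in $R^r$ with the trivial group and with $\sigma$ the set of optimal bases. It bounds the depth of any such problem by $r+1$.

## 4. NONDIFFERENTIABILITY OF THE MARGINAL FUNCTION

In this section the Slater condition holds: for each $\omega$, some point satisfies all $p$ inequalities strictly.

If in addition $S(\omega)$ is always a single point, that point depends continuously on $\omega$. The set $X_k$ of parameters at which it has at least $s+k$ active constraints is then closed. On $X_k\setminus X_{k+1}$ the active set is locally constant, and any basis contained in it gives a local selection. For differentiable data the depths of $S$ and $m$ are therefore at most $p-s+1$. Without uniqueness the marginal function can be much deeper.

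**Proposition 4.1.** *Let $s\ge4$, $l:=\lfloor\sqrt s\rfloor$ and $p\ge s+l+2$. There is a problem with $p$ inequalities in $s$ variables, quadratic data, a constant objective and compact feasible sets, satisfying the Slater condition at every parameter, whose marginal function is globally Lipschitz and satisfies*
$$\operatorname{depth}m\ge1+(1-e^{-1})\,l\,(p-s-l-2).$$
*In particular, $\operatorname{depth}m\ge p\sqrt s/7$ when $s\ge16$ and $p\ge2s$.*

The marginal function will be the value of a game. Let $\Lambda:=\{z\in R^{l-1}\mid z\ge0,\ \sum z_k\le1\}$, with barycentric coordinates $\lambda_1,\dots,\lambda_l$. Let $\Sigma_n$ be the simplex of probability vectors in $R^n$. Denote by $Z_{q,n}$ the vector space of functions
$$\Phi(x,y)=\sum_{i=1}^ny_if_i(x),\qquad x\in\Lambda^q,\ y\in\Sigma_n,$$
with all $f_i$ affine. Here $\Lambda^0$ is a point. Put
$$V_{q,n}(\Phi):=\min_{x\in\Lambda^q}\max_{y\in\Sigma_n}\Phi(x,y).$$
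By the minimax theorem the order of the two operations is immaterial. For real $t$, we let $E_t$ mean $E_{\lceil t\rceil}$ if $t>0$, and the whole space otherwise.

**Lemma 4.1.** *Write $V=V_{q,n}$, and let $H_1,\dots,H_J\in Z_{q,n}$ have sum $1$. Suppose that for every $j$ and all small $\varepsilon>0$,*
$$\Phi-\varepsilon H_j\in E_k(V)\quad\text{and}\quad V(\Phi-\varepsilon H_j)=V(\Phi).$$
*Then $\Phi\in E_{k+1}(V)$.*

*Proof.* By closedness, $\Phi\in E_k(V)$. For constants $\tau$ we have $V(\Psi+\tau)=V(\Psi)+\tau$. Each $E_k(V)$ is therefore invariant under the addition of constants.

Suppose a differentiable function $g$ agrees with $V$ on $E_k(V)$ near $\Phi$. Its derivative at $\Phi$ is then $0$ in each direction $H_j$ and $1$ in the direction $\sum_jH_j$. This is impossible. □

For $q\ge1$, write $x=(z,x')\in\Lambda\times\Lambda^{q-1}$. To a nonnegative $n\times l$ matrix $\xi$ we associate
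$$\Phi_\xi(x,y):=-\sum_{i,j}\xi_{ij}\,y_i\,\lambda_j(z).$$
If $\xi$ has a zero row, then $V_{q,n}(\Phi_\xi)=0$.

The next lemma says that, by giving up one factor $\Lambda$, we recover all the rows that vanish in a chosen column. Its proof uses the exact penalty principle [2, Section 2.4].

**Lemma 4.2.** *Suppose that $\xi$ has a zero row and that some column of $\xi$ has exactly $n'$ zero entries. If $0\in E_k(V_{q-1,n'})$, then $\Phi_\xi\in E_k(V_{q,n})$.*

*Proof.* We may assume that the row is the last and the column is the first. Put $w_j(y):=\sum_i\xi_{ij}y_i$. For small $\delta>0$ define
$$w_1^\delta:=w_1,\qquad w_2^\delta:=w_2+\delta(1-y_n)-\delta^3,\qquad w_j^\delta:=w_j-\delta\quad(j\ge3),$$
and set
$$\Phi^\delta:=-\sum_j\lambda_j(z)\,w^\delta_j(y),\qquad\pi(y):=\max_jw_j^\delta(y).$$
Then $\Phi^\delta\to\Phi_\xi$ as $\delta\to0$. Also $\min_z\Phi^\delta=-\pi(y)$, and $\pi\ge w_1\ge0$ on $\Sigma_n$.

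The inequality $w_2^\delta(y)\le0$ forces $1-y_n\le\delta^2$. For small $\delta$ it therefore implies $w^\delta_j(y)\le0$ for all $j\ge3$. Hence the zero set of $\pi$ in $\Sigma_n$ is
$$\Sigma'=\Big\{y\in\Sigma_n\ \Big|\ y_i=0\text{ whenever }\xi_{i1}>0,\quad\sum_{i<n}(\xi_{i2}+\delta)y_i\le\delta^3\Big\}.$$
This is a simplex with $n'$ vertices.

By Hoffman's theorem [6], the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. So there is $\kappa>0$ with $\pi(y)\ge\kappa\operatorname{dist}(y,\Sigma')$ on $\Sigma_n$.

Choose an affine map $\chi$ from the affine hull of $\Sigma_n$ to that of $\Sigma_{n'}$ which carries $\Sigma'$ onto $\Sigma_{n'}$. For $\Psi\in Z_{q-1,n'}$, put $\widetilde\Psi(x,y):=\Psi(x',\chi(y))$. Then $\widetilde\Psi\in Z_{q,n}$, and
$$V_{q,n}(\Phi^\delta+\widetilde\Psi)=\max_{y\in\Sigma_n}\Big[\min_{x'}\Psi(x',\chi(y))-\pi(y)\Big].$$

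For $\Psi$ near $0$, the first term in the bracket has Lipschitz constant at most $\kappa$ in $y$. The maximum is then attained on $\Sigma'$ and equals $V_{q-1,n'}(\Psi)$. Applying Lemma 2.1(b) to the affine map $\Psi\mapsto\Phi^\delta+\widetilde\Psi$, we obtain $\Phi^\delta\in E_k(V_{q,n})$. Now let $\delta\to0$. □

**Lemma 4.3.** *Put $C_q:=l\,(1-(1-1/l)^q)$. Then $0\in E_{C_q(n-1)}(V_{q,n})$ for all $q\ge0$ and $n\ge1$.*

*Proof.* We have $C_0=0$, $0\le C_q\le l$ and $C_q=C_{q-1}+1-C_{q-1}/l$. We use induction on $q$, the case $q=0$ being trivial. For $q\ge1$ we prove that

$$\Phi_\xi\in E_{C_q(n-1)-T}(V_{q,n})\tag{3}$$

whenever $\xi$ has a zero row and exactly $T$ nonzero entries. The lemma is the case $\xi=0$. We argue by descending induction on $T$.

Suppose first that $\xi$ has exactly one zero row. This covers the largest possible value of $T$. Then $T\ge n-1$, and some column has at least $n-T/l$ zero entries. By Lemma 4.2 and the induction on $q$, we get $\Phi_\xi\in E_t$ with $t=C_{q-1}(n-1-T/l)$. Moreover
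$$t+T=C_{q-1}(n-1)+T\Big(1-\frac{C_{q-1}}l\Big)\ge C_q(n-1),$$
which gives (3).

Suppose next that $\xi$ has at least two zero rows. We may assume that $t:=C_q(n-1)-T$ is positive. Put $k:=\lceil t\rceil-1$.

Take any matrix with the same support as $\xi$, and make one of its zero entries positive. The new matrix still has a zero row, and it has $T+1$ nonzero entries. By induction it gives a point of $E_k$. By closedness, every matrix with the same support as $\xi$ also gives a point of $E_k$.

It follows that for all $i,j$ and all $\varepsilon>0$ the function $\Phi_\xi-\varepsilon y_i\lambda_j$ lies in $E_k$ and has value $0$. Since $\sum_{i,j}y_i\lambda_j=1$, Lemma 4.1 gives $\Phi_\xi\in E_{k+1}$. This is (3). □

*Proof of Proposition 4.1.* Put $n:=p-s-l-1\ge1$ and $s':=s-1-l(l-1)\ge1$. Fix a simplex $\Lambda'$ of dimension $s'$ in $R^{s'}$. Let $\omega\in R^r$ list the coefficients of $n$ affine functions $f_1,\dots,f_n$ on $\Lambda^l$. We minimize $t$ subject to
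$$x\in\Lambda^l,\qquad x''\in\Lambda',\qquad f_i(x)\le t\quad(i=1,\dots,n),\qquad t\le r+\|\omega\|^2 .$$
There are $l(l-1)+s'+1=s$ variables and $l^2+(s'+1)+n+1=p$ inequalities.

On $\Lambda^l$ we have $|f_i|\le\sum_k|\omega_k|<r+\|\omega\|^2$. So the feasible set is compact, the Slater condition holds, and $m=V_{l,n}$. This function is globally Lipschitz.

Since $C_l\ge(1-e^{-1})l$, Lemma 4.3 gives
$$\operatorname{depth}m\ge1+(1-e^{-1})\,l\,(n-1),$$
which is the stated bound.

If $s\ge16$ and $p\ge2s$, then $l\ge\frac45\sqrt s$ and $l+2\le\frac38s$. Hence $p-s-l-2\ge\frac5{16}p$, and the depth exceeds $p\sqrt s/7$. □

Thus, for $s\ge16$ and $p\ge2s$, the largest depth of a marginal function under the Slater condition lies between $p\sqrt s/7$ and $(s+1)(p-s)$. Its exact order remains open.
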